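# Sharp Dimension-Adaptive Bounds on Multi-class Compressive FLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Durrant bounded the error of Fisher's Linear Discriminant (FLD) after a Gaussian random projection in terms of the trace of the class covariance Σ. They deduced that O(log m) projected dimensions suffice for m classes. Their bound adds up pairwise errors, and no such sum gives the true requirement. We prove bounds for arbitrary class centres that match, in the normal approximation and in the error exponent, the error for mutually orthogonal centres. In particular, for m equiprobable classes whose centres are at least Δ apart, the projection dimension needed in the worst case is

$$(1+o(1))\,\frac{2\log m}{\log\big(1+\Delta^2/(2\,\mathrm{Tr}\,\Sigma)\big)}$$

whenever the effective rank of Σ is much larger than log m. When it is much larger than log² m, we also determine the second-order term.

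**Keywords:** Random Projections, Compressed Learning, Effective Rank, Channel Capacity

## 1 Introduction and problem setting

Random projection reduces the cost of classifying high dimensional data, and the saving is governed by the number k of dimensions that must be kept. For compressive FLD with m classes, Durrant and Kabán [2] showed that k = O(log m) is enough. Kabán and Durrant [9] then removed the ambient dimension from this guarantee, replacing it by the effective rank of the covariance. Their Theorem 2 is the result that we improve.

Later work refined the treatment of the covariance. Kabán [8] gave a finite sample analysis based on dimension-free bounds for the extreme eigenvalues of the projected covariance. LeJeune et al. [10] found asymptotic equivalents for the projected inverse, which determines the error for a single pair of classes. For many classes in arbitrary positions, however, the explicit error bounds that we know of are still union bounds [1, 7, 9, 14].

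Sharp thresholds are known for special configurations. Orthogonal centres project to independent Gaussian vectors, so the theory of random coding applies to them [4, 5, 12, 16]. Reeves, Xu and Zadik [15] found a capacity-type threshold for approximately recovering a sparse binary vector, and Nokleby et al. [11] studied a classification capacity for randomly drawn subspace classes. These arguments use independence or an explicit description of the signal set. For arbitrary centres neither is available.

We show that separation alone is enough: to the precision stated below, no configuration is harder than the orthogonal one. This determines the worst-case threshold for k, its second-order term, and the worst-case error exponent. To our knowledge the upper bounds are new even for known signals in white noise.

### 1.1 Problem setting

A query point has label y ∈ {1,…,m} with probability $\pi_y>0$, and given y it has law $\mathcal N(\mu_y,\Sigma)$ on $\ell_2$. The covariance is trace class, and we write

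$$T=\mathrm{Tr}\,\Sigma,\qquad \lambda=\lambda_{\max}(\Sigma),\qquad r=T/\lambda .$$

Thus r is the effective rank. The rows $g_1,\dots,g_k$ of R are independent sequences of i.i.d. standard normal variables, where $2\le k\le\operatorname{rank}\Sigma$. Logarithms are natural, $\varphi_v$ is the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and Φ is the standard normal distribution function.

**Compressive FLD.** The classifier is

$$h^R(Rx)=\arg\min_y\Big\{(x-\mu_y)^TR^T(R\Sigma R^T)^{-1}R(x-\mu_y)-2\log\pi_y\Big\}.\tag{1}$$

Let err(R) be its misclassification probability given R. This is the Bayes error of the projected problem. For equal priors, (1) is the rule of [9]. For unequal priors it includes the usual offsets, which [9] omits.

As in [9], we first treat the parameters as given. The centres are arbitrary fixed vectors, so they may be the sample means of a fixed training set. Estimation error is added in Section 3.1.

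For $k\le c_0r$ and sufficiently small η, Theorem 2 of [9] bounds the error by

$$\sum_y\pi_y\sum_{i\ne y}\Phi\left(-\frac12\,\frac{\sqrt{(1-\epsilon)k}\;\|\mu_y-\mu_i\|}{\sqrt T\,\big(1+4\sqrt{c_0\log(1+2/\eta)}\big)}\right),\tag{2}$$

except with probability $\binom m2e^{-k\epsilon^2/4}+(1+2/\eta)^{-k}$.

## 2 Preliminary results and a special case

The arguments in this section are classical. They reduce the problem to white noise and identify the best bound one could hope for.

### 2.1 Reduction to white noise

In the *white model* with noise level σ, we observe R and

$$X_j=\langle g_j,\mu_y\rangle+\sigma Z_j,\qquad j=1,\dots,k,$$

where the $Z_j$ are independent standard normal variables. Let e(σ) be its Bayes error, averaged over R. Only the span of the centres matters here, so this model is finite dimensional. For t > 0 put

$$\sigma_+=\sqrt T+\sqrt\lambda\,(\sqrt k+t),\qquad \sigma_-=\sqrt{T-\lambda}-\sqrt\lambda\,(\sqrt k+t),\qquad \mathcal G=\{R\Sigma R^T\preceq\sigma_+^2I\}.$$

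**Lemma 1.** *We have $\Pr(\mathcal G)\ge1-e^{-t^2/2}$ and $\mathbb E[\mathrm{err}(R)\mathbf 1_{\mathcal G}]\le e(\sigma_+)$. If $\sigma_->0$, then also $\mathbb E\,\mathrm{err}(R)\ge e(\sigma_-)-e^{-t^2/2}$.*

*Proof.* The eigenvalue bounds are essentially those of [8]. By Gordon's inequalities [6], the means of the largest and smallest singular values of $\Sigma^{1/2}R^T$ lie within $\sqrt{k\lambda}$ of $\mathbb E\|\Sigma^{1/2}g_1\|$. This last quantity lies in $[\sqrt{T-\lambda},\sqrt T]$, by the Gaussian Poincaré inequality and Jensen's inequality. Both singular values are $\sqrt\lambda$-Lipschitz in R. Hence $\mathcal G$ and $\{R\Sigma R^T\succeq\sigma_-^2I\}$ each fail with probability at most $e^{-t^2/2}$. The case of infinite rank follows by truncating Σ.

Adding independent Gaussian noise cannot reduce a Bayes error. So for fixed R the Bayes error is monotone in the noise covariance, and both comparisons follow. □

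### 2.2 What pairwise comparisons can give

Take σ = 1 and true class y. The probability that class i has a smaller residual sum of squares than y on a given set of h rows is

$$\mathbb E\,\Phi\big(-\tfrac12\|\mu_y-\mu_i\|\,\chi_h\big)\le\big(1+\|\mu_y-\mu_i\|^2/4\big)^{-h/2}.\tag{3}$$

Here $\chi_h^2$ is chi-squared with h degrees of freedom, and we used $\Phi(-x)\le e^{-x^2/2}$. Summing over i gives a bound of the type in Haupt et al. [7].

The left side of (3) is a Student tail probability, and its exponential rate in h equals that of the right side. So if all squared distances equal 2P, the sum of the mean pairwise errors is small only when $k\ge(2-o(1))\log m/\log(1+P/2)$. Better estimates of the individual terms cannot pass this barrier.

### 2.3 Case when the centres are orthogonal

Define the capacity, information variance and random coding exponent for Gaussian inputs:

$$C(P)=\tfrac12\log(1+P),\qquad V(P)=\frac P{1+P},\qquad \mathcal E(\rho,P)=\max_{0\le s\le1}\Big\{\frac s2\log\Big(1+\frac P{1+s}\Big)-s\rho\Big\}.$$

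Note that $\mathcal E(\rho,P)>0$ exactly when ρ < C(P). Given $P_1,\dots,P_m\in(0,\bar P]$, put

$$\Psi_y=\Phi\left(-\frac{kC(P_y)-\log(1/\pi_y)}{\sqrt{kV(P_y)}}\right).$$

Throughout, K denotes a constant that depends only on $\bar P$ and may change between occurrences.

We use two Gaussian calculations. First, let g and Z be an independent standard normal vector and scalar, let $\|w\|^2=P$, and let $U=Z+\langle g,w\rangle$. Factoring a difference of squares gives

$$\iota:=\log\frac{\varphi(Z)}{\varphi_{1+P}(U)}=C(P)+\frac12\Big(\frac{U^2}{1+P}-Z^2\Big)\overset d=C(P)+\sqrt{V(P)}\,\xi\xi',\tag{4}$$

with ξ, ξ′ independent standard normal. The Berry–Esseen error for a sum of J independent copies of ι is therefore $O(J^{-1/2})$, uniformly in P. Second, for s ∈ [0,1] and β = 1/(1+s),

$$\int(\varphi^\beta*\varphi_v)^{1+s}\,dx=(1+\beta v)^{-s/2}.\tag{5}$$

The following lower bounds adapt the converse of Verdú and Han [17] and Gallager's theorem on the tightness of the random coding bound [5].

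**Theorem 1.** *Let the centres be orthogonal, with $\|\mu_y\|^2=\sigma^2P_y$.*

*a) We have $e(\sigma)\ge\sum_y\pi_y\big(\Psi_y-K\log k/\sqrt{kP_y}\big)$.*

*b) If the priors are equal, all $P_y=P$, and $(\log m)/k\to\rho>0$ as k → ∞, then $\liminf\frac1k\log e(\sigma)\ge-\mathcal E(\rho,P)$.*

*Proof.* Rescale so that σ = 1.

a) Let $q=\max_y\varphi_{1+P_y}^{\otimes k}$. Rounding a variance up to a power of $e^{1/k}$ reduces the product density by a factor of at most $e^{1/2}$. Hence $\int q\le Kk$.

Let $p_y$ be the density of X given R and y. For any classifier, the probability of being correct while $\pi_yp_y(X)\le k^{-2}q(X)$ is at most $k^{-2}\int q\le K/k$. Therefore

$$e(1)\ge\sum_y\pi_y\Pr\Big(\log\frac{p_y(X)}{\varphi_{1+P_y}^{\otimes k}(X)}\le\log\frac1{\pi_y}-2\log k\;\Big|\;y\Big)-\frac Kk .$$

The log ratio is a sum of k independent copies of (4), and the Berry–Esseen theorem gives the claim.

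b) The projected centres are independent. Given X and the true projected centre, let Π be the probability that another projected centre is closer to X. Then

$$e(1)=\mathbb E[1-(1-\Pi)^{m-1}]\ge\tfrac12\,\mathbb E\min\{1,(m-1)\Pi\}.$$

Fix s ∈ [0,1], and put $f=\varphi^\beta*\varphi_P$ and $\theta=(1+\beta P)^{-s/2}$. Under a new law Q, draw k independent triples $(x_l,c_l,c_l')$. Here $x_l$ has density $f^{1+s}/\theta$, and given $x_l$, the variables $c_l,c'_l$ are independent with density $\varphi_P(c)\varphi(x_l-c)^\beta/f(x_l)$. Let

$$\jmath=\sum_l\log\frac{\varphi(x_l-c_l)^\beta}{f(x_l)},$$

define $\jmath'$ likewise from c′, and write $\mathbb E_Q\jmath=kI_s$.

The true law of the observation and its projected centre has density $\theta^ke^{s\jmath}$ with respect to the Q-law of (x,c). Also $\Pi=\mathbb E_Q[e^{-\jmath'}\mathbf 1\{\jmath'>\jmath\}\mid x,c]$. Hence, for ε > 0,

$$e(1)\ge\tfrac12\theta^ke^{sk(I_s-\epsilon)}\min\{1,(m-1)e^{-k(I_s+\epsilon)}\}\;Q\big(k(I_s-\epsilon)\le\jmath<\jmath'\le k(I_s+\epsilon)\big).$$

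The last probability tends to 1/2, by symmetry and the law of large numbers. So the error exponent is at most $-\log\theta-sI_s+(I_s-\rho)_+$.

Take s = 0 if $I_0\le\rho$. Failing that, take s = 1 if $I_1\ge\rho$. Otherwise, by continuity, take s with $I_s=\rho$. In each case the expression equals $-\log\theta-s\rho\le\mathcal E(\rho,P)$. □

## 3 Main result: Matching bounds for arbitrary centres

Orthogonal centres satisfy $\|\mu_y-\mu_i\|^2=\sigma^2(P_y+P_i)$. Our main result assumes only the corresponding inequality.

**Theorem 2.** *Let Σ be trace class, $2\le k\le\operatorname{rank}\Sigma$ and t > 0. Suppose that $P_1,\dots,P_m\in(0,\bar P]$ satisfy*

$$\|\mu_y-\mu_i\|^2\ge\sigma_+^2\,(P_y+P_i)\qquad\text{for all }y\ne i .$$

*The event $\mathcal G$ has probability at least $1-e^{-t^2/2}$, and the following bounds hold.*

*a) With K depending only on $\bar P$,*

$$\mathbb E[\mathrm{err}(R)\mathbf 1_{\mathcal G}]\le\sum_y\pi_y\left[\Phi\left(-\frac{kC(P_y)-\log(1/\pi_y)}{\sqrt{kV(P_y)}}\right)+\frac{K(\log k)^{7/2}}{\sqrt{kP_y}}\right].\tag{6}$$

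*b) If all $P_y=P$, then for every s ∈ (0,1] and ε > 0 there is K′ = K′(P,s,ε) such that*

$$\mathbb E[\mathrm{err}(R)\mathbf 1_{\mathcal G}]\le K'e^{\epsilon k}\Big(\sum_y\pi_y^{1/(1+s)}\Big)^{1+s}\Big(1+\frac P{1+s}\Big)^{-sk/2}.\tag{7}$$

By Markov's inequality, with probability at least $1-\delta-e^{-t^2/2}$ the error err(R) is at most 1/δ times the smaller bound. One admissible choice is $P_y=\min_{i\neq y}\|\mu_y-\mu_i\|^2/(2\sigma_+^2)$, so each class may have its own margin.

In contrast with (2), there is no sum over competing classes in (6). Their number enters only through $\log(1/\pi_y)$. The constants do not depend on m, on Σ, or on the dimension and diameter of the set of centres.

By Theorem 1, in the white model orthogonal centres attain (6) up to its remainder, and for equal priors they attain the best exponent in (7). Lemma 1 carries this over to Σ with $\sigma_-$ in place of $\sigma_+$. We have not optimised the constants, and the gain concerns large m. For a few classes, the pairwise estimate (3) is preferable.

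### 3.1 Dimension of the compressive space

**Corollary 1.** *Let the priors be equal and let m → ∞. Allow Σ and Δ to vary with m, with $P=\Delta^2/(2T)$ fixed and $r/\log m\to\infty$. Let $\mathrm{err}^*_k$ be the supremum of $\mathbb E\,\mathrm{err}(R)$ over all centres with pairwise distances at least Δ. Write C = C(P) and V = V(P).*

*a) For fixed δ ∈ (0,1), the least k with $\mathrm{err}^*_k\le\delta$ is*

$$k^*=\frac{\log m}{C}+\Phi^{-1}(1-\delta)\sqrt{\frac{V\log m}{C^3}}+O\Big((\log\log m)^{7/2}+\sqrt{(\log m)^3/r}\Big).\tag{8}$$

*b) If $(\log m)/k\to\rho\in(0,\infty)$, then $-\frac1k\log\mathrm{err}^*_k\to\mathcal E(\rho,P)$.*

The remainder in (8) is o(log m), and it is $o(\sqrt{\log m})$ if $r/\log^2m\to\infty$.

*Proof.* a) Take k of order log m and $t=\sqrt k$. Then $P_\pm:=\Delta^2/(2\sigma_\pm^2)=P+O(\sqrt{k/r})$. Apply (6) with $P_+$. Apply Lemma 1 and Theorem 1a), with $P_-$, to orthogonal centres of squared norm Δ²/2. Put

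$$u(k)=kC-\Phi^{-1}(1-\delta)\sqrt{kV}-\log m .$$

The two bounds show that $\mathrm{err}_k^*\le\delta$ if u(k) exceeds a sufficiently large multiple of $(\log k)^{7/2}+\sqrt{k^3/r}$, and that $\mathrm{err}_k^*>\delta$ if −u(k) does.

The function u has slope C + o(1), and it is O(1) at the sum of the first two terms of (8). An extra row cannot increase a Bayes error, so $\mathrm{err}^*_k$ is non-increasing in k. This proves (8).

b) Take $t^2=2k(\mathcal E(\rho,P)+1)$. Then $e^{-t^2/2}$ is negligible and $P_\pm\to P$. Apply (7) with any fixed P′ < P, and optimise over s and ε. For the other direction, apply Lemma 1 and Theorem 1b) with any fixed P″ > P, using that e(σ) is non-decreasing. Continuity of $\mathcal E$ in P completes the proof. □

For equidistant centres, the bound (2) and its failure probability are both below 1 only if

$$k\ge(1-o(1))\max\Big\{\frac8{\epsilon^2},\frac4{(1-\epsilon)P}\Big\}\log m .$$

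The table compares the resulting coefficients of log m. For (2) we use the best ε and ignore the factor multiplying $\sqrt T$.

| P | Bound (2) | Limit of pairwise sums | Exact value 1/C(P) |
|---|---|---|---|
| 0.1 | 62.3 | 41.0 | 21.0 |
| 1 | 14.9 | 4.93 | 2.89 |
| 10 | 8.78 | 1.12 | 0.83 |

**Application to the trained classifier.** Suppose that (1) uses sample means and the unbiased pooled covariance. These are computed from $N_y$ points of class y, with $N=\sum_yN_y>m+k+1$. Given R, the generalisation error averaged over the training set lies between err(R) and

$$\mathrm{err}(R)+\sum_y\pi_y\sqrt{\frac k{N_y}+\frac{k(k+1)}{N-m-k-1}} .$$

To see this, note that the trained rule is the Bayes rule for the fitted densities $\hat p_y$. Its excess error is thus at most $\sum_y\pi_y\|\hat p_y-p_y\|_1$. Whiten the projected data, and let $d_y$ be the error of the sample mean and $\hat S$ the pooled covariance. Pinsker's inequality and $\log\det\hat S^{-1}\le\mathrm{Tr}\,\hat S^{-1}-k$ give

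$$\|\hat p_y-p_y\|_1^2\le\|d_y\|^2+\mathrm{Tr}\,\hat S+\mathrm{Tr}\,\hat S^{-1}-2k .$$

The Wishart and inverse Wishart means now give the claim. Consequently, if $\min_yN_y/\log m\to\infty$, then (8) holds for the trained classifier up to a further $o(\sqrt{\log m})$.

### 3.2 Proof of Theorem 2

By Lemma 1 and rescaling, it suffices to bound e(1) under the assumption

$$\|\mu_y-\mu_i\|^2\ge P_y+P_i\qquad(y\ne i).\tag{9}$$

Since e(1) is a Bayes error, we may bound it by the error of any auxiliary classifier. Ours read the rows one at a time and keep weights on the classes. At each step, all but a short list of classes gain almost as much from the next row as orthogonal centres would. The listed classes are few enough to be compared pairwise.

The list comes from the following geometric statement. Its last step is Rankin's argument for vectors at obtuse angles [13]. The removal of high-variance directions is in the spirit of low-entropy decompositions of measures [3].

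**Theorem 3.** *Assume (9). Let W be a probability vector on the classes, let D, b ≥ 1 and p > 0, and let n ≥ 2 be an integer. Call y heavy if $W\{i:\|\mu_i-\mu_y\|\le D\}\ge1/b$. There are sets of classes $E\subseteq H$ and a subspace F with the following properties, where $\nu_i$ is the component of $\mu_i$ orthogonal to F.*

*(i) H contains every class whose centre is within distance D of a heavy centre.*

*(ii) $\|\nu_i\|\le3D$ for i ∈ H, $\sum_{i\in H}W_i\nu_i=0$, and $\sum_{i\in H}W_i\langle\nu_i,u\rangle^2\le9D^2\|u\|^2/n$ for all u.*

*(iii) $\|\nu_y\|^2\ge(1-1/n)P_y$ whenever $y\in H\setminus E$ and $P_y\ge p$.*

*(iv) $|E|\le2nb\,\big(1+12D\sqrt{n/p}\big)^{n+b}$.*

*Proof of Theorem 3.*

*Step 1 [Localisation]* Choose a maximal family of heavy centres at mutual distances greater than 2D. Their D-balls are disjoint, so the family has at most b members. Let H consist of the classes whose centres are within 3D of a member. Maximality gives (i).

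*Step 2 [Removing directions]* Let $F_0$ be spanned by the family and the vector $\sum_{i\in H}W_i\mu_i$. The components $\nu_i^0$ orthogonal to $F_0$ have norm at most 3D for i ∈ H. So the operator $\sum_{i\in H}W_i\nu_i^0(\nu_i^0)^T$ has trace at most 9D², and fewer than n of its eigenvalues exceed 9D²/n. Adjoin the corresponding eigenvectors to $F_0$ to obtain F. Then (ii) holds and dim F ≤ n + b.

*Step 3 [Counting]* Let E be the set of y ∈ H with $P_y\ge p$ and $\|\nu_y\|^2<(1-1/n)P_y$, so that (iii) holds. The projections onto F of the centres in H lie in at most b balls of radius 3D. By the volumetric bound, they are covered by at most $b(1+12D\sqrt{n/p})^{n+b}$ balls of diameter $\sqrt{p/n}$.

If distinct y, i ∈ E project into the same small ball, then (9) gives $\|\nu_y-\nu_i\|^2\ge P_y+P_i-p/n$. Hence

$$2\langle\nu_y,\nu_i\rangle\le-\frac{P_y+P_i-p}{n}\le-\frac{\sqrt{P_yP_i}}n .$$

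The vectors $\nu_y/\sqrt{P_y}$ belonging to one small ball thus have squared norms below 1 − 1/n and inner products at most −1/(2n). If there are ℓ of them, the squared norm of their sum is at most $\ell(1-1/n)-\ell(\ell-1)/(2n)$. This forces ℓ ≤ 2n, and (iv) follows. □

We make all finite choices by a fixed ordering, so that E, H and F are measurable functions of W. The next two corollaries describe the effect of one fresh row.

For B ≥ 1, $\|w\|^2=P$ and $U=Z+\langle g,w\rangle$, define

$$\psi(v,w)=\mathbb E\left[\frac{\varphi(Z+\langle g,v\rangle)}{\varphi_{1+P}(U)}\,\mathbf 1\{|U|\le B\}\right].$$

Without the truncation, this is the integral behind the second moment calculation in [15].

**Corollary 2.** *Apply Theorem 3 with b = 2B and $D=\sqrt{\bar P}+2B\sqrt{1+\bar P}$. For each y ∉ E with $P_y\ge p$, there is a vector w with $\|w\|^2=P_y$ and*

$$\sum_iW_i\,\psi(\mu_y-\mu_i,w)\le\exp(37BD^2P_y/n).$$

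*Proof of Corollary 2.* Write $P=P_y$. Gaussian regression gives $Z+\langle g,v\rangle=aU+\zeta$, where $a=(1+\langle v,w\rangle)/(1+P)$. Here ζ is independent of U and has variance $\tau^2=(1-a)^2+\|v-aw\|^2$. Consequently

$$\psi(v,w)=\int_{-B}^B\varphi_{1+\tau^2}(au)\,du\le\min\Big\{\frac1{|a|},\frac B{\sqrt{1+\tau^2}}\Big\}.\tag{10}$$

Moreover $\|v-w\|\le\|v-aw\|+|1-a|\sqrt P\le\tau\sqrt{1+P}$. Thus ψ ≤ B always, and ψ ≤ 1/2 when ‖v‖ > D. If y is not heavy, any w of the required norm gives a sum of at most B/b + 1/2 = 1.

If y is heavy, then $y\in H\setminus E$, and we take $w=\sqrt P\,\nu_y/\|\nu_y\|$. Put

$$\gamma=1+\sqrt P\|\nu_y\|\ge1+(1-1/n)P,\qquad u_i=\langle\nu_i,w\rangle/\gamma .$$

Then $1+\langle\mu_y-\mu_i,w\rangle=\gamma(1-u_i)$ and $(1+P)/\gamma\le1+P/n$. For every real u,

$$\min\{B,|1-u|^{-1}\}\le1+u+4Bu^2 .$$

Indeed, $(1-u)^{-1}\le1+u+2u^2$ for u ≤ 1/2, and $B\le4Bu^2$ for u > 1/2.

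Insert this into (10) and sum over H. By (ii), the linear terms cancel and $\sum_{i\in H}W_iu_i^2\le9D^2P/n$. By (i), each class outside H has ψ ≤ 1/2. The total is at most

$$(1+P/n)\big(W(H)+36BD^2P/n\big)+\tfrac12\big(1-W(H)\big)\le\exp(37BD^2P/n).\qquad\square$$

For part b), let all $P_y=P$ and fix s ∈ (0,1]. Put

$$\alpha=1+s,\qquad\beta=1/\alpha,\qquad\theta=(1+\beta P)^{-s/2},\qquad f_i(g,x)=\varphi(x-\langle g,\mu_i\rangle)^\beta .$$

Norms and integrals of such functions use Gaussian measure in g and Lebesgue measure in x.

**Corollary 3.** *For each ε > 0 there is L = L(P,s,ε) with the following property. For all weights $W_i\ge0$, there is a set E of at most L classes such that*

$$\Big\|\sum_{i\notin E}W_if_i\Big\|_\alpha^\alpha\le\theta e^\epsilon\Big(\sum_iW_i\Big)^\alpha .$$

*Proof of Corollary 3.* By homogeneity we may take W to be a probability vector. Apply Theorem 3 with p = P and b = D. Let $\bar f_i$ be the conditional expectation of $f_i$ given the projection of g onto F, with x held fixed. Split the sum into

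$$\Gamma_1=\sum_{i\in H\setminus E}W_i\bar f_i,\qquad\Gamma_2=\sum_{i\in H\setminus E}W_i(f_i-\bar f_i),\qquad\Gamma_3=\sum_{i\notin H}W_if_i .$$

As a function of x, $\bar f_i$ is a translate of $\varphi^\beta*\varphi_{\|\nu_i\|^2}$. The triangle inequality, (5) and (iii) give

$$\|\Gamma_1\|_\alpha^\alpha\le\big(1+\beta(1-1/n)P\big)^{-s/2}.$$

Let $c=\int\varphi^{2\beta}$ and $\kappa(v)=c(1+\beta v/2)^{-1/2}$. Gaussian integration yields

$$\langle f_i,f_l\rangle=\kappa(\|\mu_i-\mu_l\|^2),\qquad\langle\bar f_i,\bar f_l\rangle=\kappa\big(\|\mu_i-\mu_l\|^2+2\langle\nu_i,\nu_l\rangle\big).$$

The difference of these two numbers is $\langle f_i-\bar f_i,f_l-\bar f_l\rangle$, and κ is (c/4)-Lipschitz on [0,∞). By Cauchy–Schwarz and (ii),

$$\|\Gamma_2\|_2^2\le c\sum_{i,l\in H}W_iW_l|\langle\nu_i,\nu_l\rangle|\le9cD^2/\sqrt n .$$

No class outside H is heavy, so $\|\Gamma_3\|_2^2\le c/b+\kappa(D^2)\le3c/D$.

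Both $\Gamma_2$ and $\Gamma_3$ have $L^1$ norm at most $2\int\varphi^\beta$, and Hölder's inequality gives $\|\Gamma\|_\alpha^\alpha\le\|\Gamma\|_1^{1-s}\|\Gamma\|_2^{2s}$. Choose first D and then n large, depending only on P, s and ε. The three $L^\alpha$ norms then add up to at most $(\theta e^\epsilon)^{1/\alpha}$, and (iv) supplies L. □

**Proof of Theorem 2a).** Set $B=2\sqrt{(1+\bar P)\log k}$ and p = 1/k, and take b and D as in Corollary 2. Let $W^{(j)}$ be the posterior after j rows, so that $W^{(0)}=\pi$. For integers 0 ≤ j < k and b ≤ n ≤ k, let $E_{j,n}$ be the set given by Theorem 3 for $W^{(j)}$. By (iv), there is $K_1\ge4$, depending only on $\bar P$, such that

$$|E_{j,n}|\le k^{K_1n-2}.\tag{11}$$

*Step 1 [An auxiliary classifier]* For each class i put

$$h_i=\Big\lceil\frac{2K_1\log k}{\log(1+P_i/4)}\Big\rceil,\qquad k_i=k-h_i .$$

All comparisons below are by residual sum of squares, and ties have probability zero. Suppose that i is compared with another class on at least $nh_i$ given rows, and that one of the two is the true class. By (3) and (9), the wrong one wins with probability at most $k^{-K_1n}$.

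Call i a *finalist* if, for some $j<k_i$ and some n, it is the best member of $E_{j,n}$ on rows $j+1,\dots,k_i$. This event depends only on the first $k_i$ rows. Each value of the triple $(j,n,k_i)$ yields at most one finalist, so there are at most k³ finalists.

Compare each two finalists i, l on the last $\min(h_i,h_l)$ rows. Output the finalist that wins all its comparisons if there is one, and an arbitrary class otherwise.

From now on condition on the true class y. Write $P=P_y$, C = C(P), V = V(P), and $J=k_y-\lceil b\rceil h_y$. Then

$$h_y\le K(\log k)/P,\qquad k-J\le K(\log k)^{3/2}/P .$$

We may assume that kP ≥ 1 and J ≥ k/2. Otherwise the remainder for class y in (6) exceeds 1 once its constant is large enough.

For 0 ≤ j < J let $n_j=\lfloor(k_y-j)/h_y\rfloor$. These integers lie in [b,k], and each value occurs at most $h_y$ times. Hence

$$\Lambda:=37BD^2P\sum_{j<J}\frac1{n_j}\le37BD^2Ph_y\log k\le K(\log k)^{7/2}.\tag{12}$$

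*Step 2 [If the true class is listed]* Let $\mathcal M$ be the event that $y\notin E_{j,n_j}$ for every j < J. The set $E_{j,n_j}$ is independent of the rows after j. By (11), the probability that one of its members beats y on rows $j+1,\dots,k_y$ is at most $k^{-2}$. So the probability that $\mathcal M$ fails and y is not a finalist is at most 1/k.

The final comparison between y and i uses only rows after $k_i$. The probability that y loses to some finalist is therefore at most

$$k^{-K_1}\sum_{i\ne y}\Pr(i\text{ is a finalist})\le1/k .$$

Thus the error for class y is at most $\Pr(\mathcal M)+2/k$.

*Step 3 [If it is never listed]* For j < J with $y\notin E_{j,n_j}$, let $w_{j+1}$ be the vector given by Corollary 2 for $W^{(j)}$ and $n_j$. If $y\in E_{j,n_j}$, let $w_{j+1}$ be a fixed vector of squared norm P. Define

$$U_j=Z_j+\langle g_j,w_j\rangle,\qquad\iota_j=\log\frac{\varphi(Z_j)}{\varphi_{1+P}(U_j)} .$$

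Each $w_j$ is determined by the earlier rows and has the same norm. So the pairs $(Z_j,U_j)$ are i.i.d., and the $\iota_j$ are independent copies of (4). Next put

$$M_{j+1}=\mathbf 1\{y\notin E_{j,n_j},\ |U_{j+1}|\le B\}\;\frac{\sum_iW^{(j)}_i\varphi(Z_{j+1}+\langle g_{j+1},\mu_y-\mu_i\rangle)}{\varphi_{1+P}(U_{j+1})}.$$

Successive conditioning and Corollary 2 give $\mathbb E\prod_{j=1}^JM_j\le e^\Lambda$. The product therefore exceeds $ke^\Lambda$ with probability at most 1/k. Also $\Pr(\max_j|U_j|>B)\le2/k$.

On $\mathcal M\cap\{\max_j|U_j|\le B\}$, Bayes' formula reads

$$1\ge W_y^{(J)}=\pi_y\exp\Big(\sum_{j=1}^J\iota_j\Big)\Big/\prod_{j=1}^JM_j .$$

On this event, and outside the exceptional event of probability 1/k, we thus have $\sum_j\iota_j\le\log(1/\pi_y)+\Lambda+\log k$. The Berry–Esseen theorem gives

$$\Pr(\mathcal M)\le\Phi\left(\frac{\log(1/\pi_y)+\Lambda+\log k-JC}{\sqrt{JV}}\right)+\frac K{\sqrt k}.$$

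By (12) and C ≤ P/2, the numerator differs from $\log(1/\pi_y)-kC$ by at most $K(\log k)^{7/2}$. The denominator is at least $\sqrt{kP}/K$. Finally, $|\Phi(az)-\Phi(z)|\le a-1$ for all a ≥ 1 and all z. Replacing J by k in the denominator therefore costs at most $(k-J)/J\le K(\log k)^{3/2}/(kP)$.

Since kP ≥ 1, the error for class y is at most $\Psi_y+K(\log k)^{7/2}/\sqrt{kP}$. Averaging over y proves (6). □

**Proof of Theorem 2b).** Put

$$\omega_i^{(j)}=\pi_i^\beta\prod_{l\le j}f_i(g_l,x_l).$$

Then $(\omega_i^{(k)})^\alpha$ is the joint density of the label i and the observations.

Let $A_0$ contain all classes. Given $A_j$, apply Corollary 3 to the weights $\omega^{(j)}$ restricted to $A_j$. This gives a set $E_j\subseteq A_j$ of at most L classes. *Retire* these classes, setting $A_{j+1}=A_j\setminus E_j$. With $S_j=\sum_{i\in A_j}\omega_i^{(j)}$, integration over the first j rows and induction give

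$$\int S_j^\alpha\le(\theta e^\epsilon)^jS_0^\alpha .\tag{13}$$

After k rows, output the retired class with the largest $\omega_i^{(k)}$, or any class if none was retired. The classes that were never retired contribute at most

$$\int\sum_{i\in A_k}(\omega_i^{(k)})^\alpha\le\int S_k^\alpha$$

to the error. The retired classes contribute at most the integral of the sum of $\min(\omega_y^{(k)},\omega_i^{(k)})^\alpha$ over unordered retired pairs. In each pair, let y be a member retired first. This contribution is then at most

$$\sum_{j<k}\int\sum_{y\in E_j}\ \sum_{i\in A_j\setminus\{y\}}(\omega_y^{(k)})^s\,\omega_i^{(k)}.\tag{14}$$

The sets $E_j$ and $A_j$ depend only on the first j rows. Integrating out any later row produces the factor

$$\int f_y^sf_i=\big(1+\beta(1-\beta)\|\mu_y-\mu_i\|^2\big)^{-1/2}\le(1+s\beta P)^{-1/2}\le\theta .$$

Here we used (9), 2β ≥ 1, 1 − β = sβ, and Bernoulli's inequality. So the j-th term of (14) is at most $\theta^{k-j}L\int S_j^\alpha$. By (13),

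$$e(1)\le(1+kL)(\theta e^\epsilon)^kS_0^\alpha .$$

Apply this with ε/2, and absorb 1 + kL into $K'e^{\epsilon k/2}$. Since $S_0=\sum_y\pi_y^{1/(1+s)}$, this is (7). □

## 4 Conclusions

After a Gaussian projection, separated class centres can be told apart as well as the words of a Gaussian random code, both at the scale of the central limit theorem and in the error exponent. For compressive FLD with equiprobable classes, this replaces the guarantee k = O(log m) by an exact worst-case threshold that depends only on the ratio of the squared separation to the trace of the covariance.

The upper bounds hold for every trace-class covariance of rank at least k. We have proved them sharp to first order when k = o(r), and to second order when k² = o(r). We have not determined the worst case when k is comparable to r. It also remains open whether orthogonal centres are exactly the worst configuration for finite m and k.
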